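# Stabilization without Identification: Preset Gain Sequences for Continuous-Time Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal robust control predicts a set of plausible plants and deploys a state-feedback gain that stabilizes all of them. Such a gain may fail to exist even when each plant is stabilizable, and the general remedies give the controller memory or let it adapt. We show that for continuous-time plants with full state measurement, it suffices to let the gain follow a sequence fixed before deployment. With sufficiently fast sample-and-hold, one periodic gain sequence stabilizes a compact set of plants if and only if each member is stabilizable. With varying sampling intervals, one aperiodic sequence stabilizes every stabilizable plant of given dimensions. Without the hold, both conclusions remain true when some linear functional of the input matrix is known to be positive. Choosing that functional at random stabilizes each stabilizable plant with probability at least $1/2$, which is optimal. On an example with $n$ states, periodic gains stabilize a ball of radius $1/(2n)$, whereas linear time-invariant controllers of any order are limited to radius $O(4^{-n})$. Our results concern feasibility and decay rates. They give no useful bounds on gains, sampling rates or transients.

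## 1 Introduction

In control co-design, a controller must be chosen for a device that has not yet been built. The designer has a prediction of the dynamics but no trajectory from the device itself. Patel, Rayan and Tewari (2024) address this by surrounding the prediction with a conformal ball and minimizing the worst-case LQR cost over it. They call such a design *trajectory-free*, because nothing is retuned after deployment.

Their formulation needs a gain that stabilizes every plant in the ball. When none exists, the method has no valid output. When one exists, the restriction to such gains contributes a separate "domain gap" to their regret bound. Related common-stabilizability assumptions appear in domain randomization (Fujinami et al., 2025; Pasdar and Adib Yaghmaie, 2026).

We ask how much uncertainty a trajectory-free design can tolerate. We keep the feedback law $u=-Kx$, but let $K$ vary with time according to a schedule chosen in advance, possibly at random. This controller is linear, forms no estimate, and carries no information from one step to the next. Nevertheless, it can stabilize the same sets of continuous-time plants as the best adaptive controller. Our contributions are as follows:

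- **An exact feasibility criterion.** Under fast sample-and-hold, a compact set of plants admits a common periodic schedule exactly when each plant is stabilizable. Without the hold, the same is true under a sign condition on $B$, which is necessary if $\operatorname{tr}A\ge0$ throughout the set.
- **Schedules that need no model.** One sample-and-hold schedule attains the best possible decay exponent on every plant of given dimensions. Without the hold, the best success probability that a random schedule can guarantee on all stabilizable plants is exactly $1/2$.
- **Consequences for conformal control.** The admissible radius becomes the distance to the nearest unstabilizable plant, under sample-and-hold or when the predicted plant is open-loop unstable. This can be exponentially larger than the radius of any linear time-invariant (LTI) controller, even a randomized one.

## 2 Background

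### 2.1 LQR and Stabilizability

A plant $C=[A,B]\in\mathbb R^{n\times(n+m)}$ evolves by $\dot x=Ax+Bu$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For $Q,R\succ0$ and $x_0\sim\mathcal N(0,I)$, the cost of a controller is

$$J=\mathbb E\int_0^\infty (x^\top Qx+u^\top Ru)\,dt .$$

For a stabilizable plant, it is minimized by a constant gain $K^*(C)$.

Let $\mu(C)$ be the largest real part of an uncontrollable eigenvalue, with $\mu(C)=-\infty$ for controllable plants. Thus $C$ is stabilizable if and only if $\mu(C)<0$. No controller can make all trajectories decay with exponent below $\mu(C)$. A constant gain designed for $C$ can achieve any exponent above it.

### 2.2 Conformal Robust Control

Given a design $\theta$ and a prediction $\widehat C=[\widehat A,\widehat B]=f(\theta)$, split conformal prediction (Vovk et al., 2005) with score $\|C-f(\theta)\|$ returns a ball

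$$\mathcal U=\{C:\|C-\widehat C\|\le\widehat q\}.$$

If the calibration pairs and the test pair $(\theta,C)$ are exchangeable, then $\mathbb P(C\in\mathcal U)\ge1-\alpha$.

Patel et al. optimize over the *universal stabilizing set* $\mathcal K(\mathcal U)$ of constant gains that stabilize all of $\mathcal U$. Their *domain gap* at $C$ is

$$\inf_{K\in\mathcal K(\mathcal U)}J(K,C)-J(K^*(C),C).$$

Let $r(\widehat C)$ be the distance from $\widehat C$ to the closed set of real unstabilizable plants, known as the real stabilizability radius (Hu and Davison, 2004). No controller of any kind stabilizes all of $\mathcal U$ unless $\widehat q<r(\widehat C)$.

## 3 Methodology

We define schedules in Section 3.1 and construct their basic block in Section 3.2. Sections 3.3–3.5 give the consequences. All proofs are in the appendices.

### 3.1 Problem Formulation

A *schedule* consists of times $0=t_0<t_1<\cdots$ and gains $K_0,K_1,\ldots\in\mathbb R^{m\times n}$. It is either finite, in which case we call it a *block*, or satisfies $t_k\to\infty$. It does not depend on the true plant or the observed trajectory. On $[t_k,t_{k+1})$ it is implemented in one of two ways:

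$$\text{held: }\ u(t)=-K_k\,x(t_k),\qquad\qquad \text{direct: }\ u(t)=-K_k\,x(t).$$

The held implementation is ordinary digital state feedback with a zero-order hold.

A schedule has *exponent below $\lambda$* on a set of plants $\mathcal C$ if there are $M$ and $\lambda'<\lambda$ such that

$$|x(t)|+|u(t)|\le Me^{\lambda't}|x_0|\qquad\text{for all }C\in\mathcal C,\ x_0\in\mathbb R^n,\ t\ge0 .$$

It *stabilizes* $\mathcal C$ if it has exponent below $0$. The cost is then uniformly bounded on $\mathcal C$.

**Definition 3.1.** A set $\mathcal C$ is *oriented* by $F_0\in\mathbb R^{m\times n}$ if $\operatorname{tr}(BF_0)>0$ for every $[A,B]\in\mathcal C$.

A compact set admits an orientation exactly when $0$ is outside the convex hull of its input matrices. The condition places no restriction on $A$.

### 3.2 An Oracle Inequality

Our central result says that one block, used on every plant, ends almost as close to the origin as any input chosen with knowledge of the plant. Let $x^v(T)$ be the state reached from $x_0$ under an integrable input $v$ on $[0,T]$.

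**Theorem 3.2.** Let $\mathcal C$ be a compact set of plants and let $T,\eta>0$. For every sufficiently small $h$, there is a held block with $t_k=kh$ and duration in $[T,T+\eta]$ whose transition matrix $W(C)$ satisfies

$$|W(C)x_0|\le|x^v(T)|+\eta\Big(|x_0|+\int_0^T|v|\,dt\Big)\tag{1}$$

for all $C\in\mathcal C$, all $x_0$ and all $v$. If $\mathcal C$ is oriented, there is also a direct block with duration in $[T,T+\eta]$ that satisfies (1).

The block applies zero input for time $T$. It then runs a short *eraser*, which nearly annihilates $B,AB,\dots,A^{n-1}B$ while expanding no vector by more than a factor close to one.

The eraser rests on an elementary identity. For $w\in\mathbb R^n$ and a coordinate vector $e_a$,

$$(I-\varepsilon we_a^\top)(I+\varepsilon we_a^\top)=I-\varepsilon^2w_a\,we_a^\top .$$

Since $\sum_a w_awe_a^\top=ww^\top$, taking $\varepsilon^2=c/N$ gives

$$\Big(\prod_{a=1}^n(I-\varepsilon we_a^\top)(I+\varepsilon we_a^\top)\Big)^N\longrightarrow e^{-cww^\top}\qquad(N\to\infty),\tag{2}$$

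uniformly for bounded $w$. Paired kicks along an unknown vector therefore damp that direction, whatever the vector is.

A short held input gives a kick along a column $b$ of $B$, so (2) erases $b$. Now suppose we can erase $b,\dots,A^{k-1}b$. A kick along $b$ of size $k!\,\delta^{-k}$, followed by zero input for time $\delta$ and then by this eraser, acts as a kick along the remaining component of $A^kb$. Hence (2) applies again. Algorithm 1 records the recursion.

> **Algorithm 1: Eraser for one column $b$ (held implementation)**
>
> **Erase**$(0)$: do nothing.
>
> **Erase**$(k+1)$:
> 1. Run **Erase**$(k)$.
> 2. Repeat $N_k$ times: for $a=1,\dots,n$, and for $s=+1$ and then $s=-1$,
>    - apply the kick $x\leftarrow x+s\,\varepsilon_k\,k!\,\delta_k^{-k}\,x_a\,b$;
>    - apply zero input for time $\delta_k$;
>    - run **Erase**$(k)$.

The kick feeds back the coordinate $x_a$ to one actuator, so it requires no knowledge of $b$. The parameters are chosen from the top level down.

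The main difficulty is uniformity near plants at which the vectors $A^jb$ become dependent, and Appendix A resolves it. The direct implementation has a second difficulty: its kicks are exponentials, so opposite kicks cancel exactly. Appendix B obtains the damping from the orientation instead.

### 3.3 Exact Feasibility

**Theorem 3.3.** Let $\mathcal C$ be a compact set of plants and let $\lambda\in\mathbb R$.

1. A periodic held schedule with exponent below $\lambda$ on $\mathcal C$ exists if and only if $\mu(C)<\lambda$ for every $C\in\mathcal C$. In that case, one exists for every sufficiently small uniform sampling interval.
2. If $\mathcal C$ is oriented, the same equivalence holds for periodic direct schedules.
3. If $\operatorname{tr}A\ge n\lambda$ throughout $\mathcal C$ and some direct schedule has exponent below $\lambda$ on $\mathcal C$, then $\mathcal C$ is oriented.

In particular, direct schedules achieve arbitrarily fast decay on a compact set exactly when the set is oriented and all its members are controllable.

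**Corollary 3.4.** The ball $\mathcal U$ is stabilized by a periodic held schedule if and only if $\widehat q<r(\widehat C)$. The same equivalence holds for periodic direct schedules if $\widehat A$ is not Hurwitz, or if $\widehat q<\|\widehat B\|$.

### 3.4 Universal and Randomized Schedules

The held block depends on $\mathcal C$ only through the dimensions and a bound on $\|C\|$. Letting that bound grow with time removes the uncertainty set altogether.

**Theorem 3.5.** Fix $n$ and $m$.

1. There is one held schedule, with varying sampling intervals, that for every $\lambda$ has exponent below $\lambda$ on every compact set on which $\mu<\lambda$. In particular, it stabilizes every stabilizable plant.
2. For each $F_0$, there is one direct schedule with the same property for compact sets oriented by $F_0$.
3. There is a random direct schedule that stabilizes each stabilizable plant with probability at least $1/2$. If $\operatorname{tr}A\ge0$, every random direct schedule stabilizes at least one of $[A,B]$ and $[A,-B]$ with probability at most $1/2$.
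4. Let $C$ have any distribution with $\operatorname{tr}A\ge0$ almost surely. Over direct schedules independent of $C$, the supremum of the probability of stabilization is
$$\sup_{F_0}\ \mathbb P\big(\mu(C)<0,\ \operatorname{tr}(BF_0)>0\big).$$

For stabilization alone, a predictor of the dynamics therefore needs to get only one sign right. Under sample-and-hold it is not needed at all.

### 3.5 Consequences for Cost

The predictor remains useful for performance, and the two roles can be separated.

**Corollary 3.6.**

1. Suppose $K\in\mathcal K(\mathcal U)$ and $\epsilon>0$. Apply $u=-Kx$ for a sufficiently long preset time, and then run the schedule of Theorem 3.5(1). This controller has cost at most $J(K,C)+\epsilon$ for every $C\in\mathcal U$. It also stabilizes every stabilizable plant outside $\mathcal U$.
2. Suppose $\widehat q<\min\{r(\widehat C),\|\widehat B\|\}$. For each $C\in\mathcal U$, the infimum of the cost at $C$, over periodic direct schedules that stabilize $\mathcal U$, equals $J(K^*(C),C)$.

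By part 1, a level $1-\alpha$ cost guarantee obtained from the ball is preserved up to $\epsilon$, while miscoverage no longer destabilizes a stabilizable plant. Part 2 says that the domain gap vanishes for periodic gains. It does not say that one schedule is nearly optimal at all plants simultaneously.

## 4 Related Works

**Linear periodic control.** Khargonekar, Poolla and Tannenbaum (1985) showed that periodic compensation can improve gain margins and stabilize finite families of plants. Kabamba and Yang (1991) treat finite families using generalized holds. The closest result to ours is that of Miller (2006), whose linear periodic controllers handle compact sets of controllable and observable plants of fixed order. They also achieve nearly optimal LQR cost, which we do not claim. Miller's controllers store the responses to probing signals and use them to estimate the ideal input. Our schedules have no such state, cover uncontrollable plants, and in Theorem 3.5 need no compactness assumption.

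**Adaptive control.** Universal stabilization is classical for nonlinear controllers that change their parameters in response to the trajectory (Nussbaum, 1983; Mårtensson, 1985; Fu and Barmish, 1986). History-dependent policies have also been studied for domain randomization (Fujinami et al., 2026). To our knowledge, universal stabilization by a preset, memoryless linear law is new.

**Memoryless time-varying control.** Brockett (1999) asked which known plants can be stabilized by a time-varying output gain. Moreau and Aeyels (2004) and Artstein and Weiss (2005) give results in that direction. The trace obstruction in Theorem 3.3 is familiar from vibrational control (Meerkov, 1980) and stabilization by noise (Arnold, Crauel and Wihstutz, 1983).

**Borrowed ideas.** Second-order damping along unknown input directions appears, with nonlinear feedback, in extremum seeking (Scheinker and Krstić, 2013). Appendix B uses the ensemble-control method of combining Lie brackets with polynomial approximation (Li and Khaneja, 2006; Agrachev et al., 2016). Appendix C uses alternating projections (Halperin, 1962). Appendix E combines the conformal-mapping approach to gain margins (Tannenbaum, 1980) with the function that Pommerenke (1960) used to compute analytic capacity on the line.

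## 5 Comparison with Time-Invariant Control

We compare the two controller classes analytically. Let $n\ge3$, and let $S$ be the shift matrix with $Se_i=e_{i+1}$ for $i<n$ and $Se_n=0$. Take

$$\widehat A=2I+S,\qquad \widehat B=e_1 .$$

Related examples of difficult simultaneous stabilization appear in Zeng et al. (2023).

**Theorem 5.1.** For this nominal plant, every ball of radius $\widehat q<1/n$ is stabilized by a periodic direct schedule and by a periodic held schedule. In contrast, let $\widehat q>0$ and draw a proper, finite-dimensional, continuous-time LTI controller from any distribution. Some plant in the ball is then internally stabilized with probability at most $4^{3-n}/(2\widehat q)$.

At radius $1/(2n)$, a periodic gain succeeds on the whole ball, while the guaranteed success probability of an LTI design is at most $n4^{3-n}$. This bound covers constant robust gains as well as $\mathcal H_\infty$ and $\mu$-synthesis controllers of any order.

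## 6 Discussion

For continuous-time state feedback, the feasibility barrier in conformal robust control comes from holding the gain constant. It can be removed without identification or memory.

The freedom to act quickly is essential. Consider the discrete-time family $x_{t+1}=(\widehat A+aI)x_t+\widehat Bu_t$ with $|a|\le q$. Under any causal linear controller and $x_0=e_1$, the first coordinate of $x_t$ is a monic polynomial in $a$ of degree $t$. By Chebyshev's theorem, its maximum modulus is at least $2(q/2)^t$ for $t\ge1$. Uniform decay is therefore impossible for $q\ge2$, even if every plant is controllable.

Our construction uses nested time scales. Its gains, transients and amplification of noise may be very large, and we do not propose it as a practical design. Three questions remain open here: the best bounds on these quantities, the extension to output feedback, and direct stabilization of unoriented sets that contain plants with negative trace.

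## Appendix A: Erasing One Input Direction

Fix a compact set $\mathcal C$ and one implementation. A *pulse* is a continuous map $\mathcal C\to\mathbb R^{n\times n}$ that, for every $\xi>0$, is uniformly within $\xi$ of the transition matrix of a block of duration at most $\xi$. In the held case, we require such a block for every sufficiently small uniform step $h$. Finite products and uniform limits of pulses are pulses.

For a constant matrix $F$, apply the gain $-F/h$ for time $h$. The held and direct transition matrices are respectively

$$e^{hA}+\frac1h\int_0^he^{sA}\,ds\;BF\qquad\text{and}\qquad e^{hA+BF}.$$

Hence $I+BF$ is a held pulse, and $e^{BF}$ is a direct pulse.

A *word* is a finite product of pulses and *drifts* $e^{\delta A}$ with $\delta\ge0$. Its *length* is the sum of the drift times. For every $\xi>0$, a word of length $\ell$ is uniformly within $\xi$ of the transition matrix of a block with duration in $[\ell,\ell+\xi]$. To see this, approximate each factor separately, rounding drift times up to multiples of $h$ in the held case. It therefore suffices to construct words.

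Define the compact set

$$\mathcal E_k=\{E=E^\top:\ 0\preceq E\preceq I,\ \operatorname{rank}(I-E)\le k\}.$$

Given a continuous vector-valued function $b=b(C)$, define

$$d_k(X,C)=\min_{E\in\mathcal E_k}\Big(\|X-E\|+\sum_{j=0}^{k-1}|EA^jb|\Big).$$

This function is continuous in $(X,C)$.

**Lemma A.1.** Let $\mathcal C'$ be a compact set of plants. Let $b:\mathcal C'\to\mathbb R^n$ and $\Pi:\mathcal C'\to\mathbb R^{n\times n}$ be continuous, with $\Pi x=x$ whenever $b\ne0$ and $x\perp b$. Let $H_c:\mathcal C'\to\mathcal E_1$, for $c>0$, satisfy $\sup_{\mathcal C'}|H_cb|\to0$ as $c\to\infty$.

Then, for every $\eta>0$, there is a finite product $X$ of factors of the forms

$$H_c,\qquad I+\sigma be_a^\top\Pi\quad(\sigma\in\mathbb R),\qquad e^{\delta A},$$

with total drift time at most $\eta$, such that $d_n(X(C),C)\le\eta$ on $\mathcal C'$. The parameters of the factors do not depend on $C$.

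*Proof.* We prove the statement with $d_k$ in place of $d_n$, by induction on $k$. For $k=1$, take $H_c$ with $c$ large.

Assume it holds for some $k<n$. For $c,\delta>0$ and an integer $N$, put $\varepsilon=\sqrt{c/N}$ and define

$$\Gamma_a^\pm=e^{\delta A}\big(I\pm\varepsilon\,k!\,\delta^{-k}be_a^\top\Pi\big),\qquad \Psi_\delta(X,C)=\Big(\prod_{a=1}^nX\Gamma_a^-X\Gamma_a^+\Big)^NX .$$

We first study $\Psi_\delta$ on the compact set $\mathcal Z=\{(E,C):d_k(E,C)=0\}$. There $E\in\mathcal E_k$ and $EA^jb=0$ for $j<k$. Taylor expansion gives

$$E\Gamma_a^\pm=E\big(I\pm\varepsilon A^kb\,e_a^\top\Pi\big)+O(\delta),$$

uniformly on $\mathcal Z$ for fixed $c$ and $N$. Let $\Psi_0$ be the product obtained by dropping these error terms. Then $\Psi_\delta\to\Psi_0$ uniformly on $\mathcal Z$ as $\delta\to0$. Each point of $\mathcal Z$ falls into one of two cases.

*Case 1: $b,\dots,A^{k-1}b$ are linearly dependent.* Their span is then $A$-invariant, so $EA^kb=0$. Thus $\Psi_0=E^{2nN+1}$. This matrix belongs to $\mathcal E_k$ and annihilates $b,\dots,A^kb$, so $d_{k+1}(\Psi_0,C)=0$.

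*Case 2: they are linearly independent.* The kernel of $E$ contains their $k$-dimensional span, and $I-E$ has rank at most $k$. Hence $E$ is the orthogonal projection onto the orthogonal complement of that span. In particular, $\Pi E=E$.

Put $w=EA^kb$. On the range of $E$, the map $E(I\pm\varepsilon A^kb\,e_a^\top\Pi)$ agrees with $I\pm\varepsilon we_a^\top$ and preserves that range. By (2),

$$\Psi_0\longrightarrow e^{-cww^\top}E\qquad(N\to\infty).$$

The convergence is uniform over all points in this case, because $w$ is bounded. Since $Ew=w$, the limit belongs to $\mathcal E_{k+1}$. It annihilates $A^jb$ for $j<k$, and sends $A^kb$ to $e^{-c|w|^2}w$, which has norm at most $c^{-1/2}$.

We can therefore choose $c$, then $N$, then $\delta$, so that

$$d_{k+1}(\Psi_\delta(E,C),C)\le\eta/2\ \text{ on }\mathcal Z,\qquad 2nN\delta\le\eta/2 .$$

With these parameters fixed, $\Psi_\delta$ is continuous. The sets $\{(X,C):d_k(X,C)\le\xi\}$ are compact and decrease to $\mathcal Z$ as $\xi\downarrow0$. So there is $\xi>0$ such that

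$$d_k(X,C)\le\xi\quad\Longrightarrow\quad d_{k+1}(\Psi_\delta(X,C),C)\le\eta .$$

By induction, choose a product $X$ with $d_k\le\xi$ on $\mathcal C'$ and drift time at most $\eta/(4nN+2)$. Then $\Psi_\delta(X(C),C)$ is a product of the permitted factors, has drift time at most $\eta$, and satisfies $d_{k+1}\le\eta$. ∎

## Appendix B: Pulses without a Hold

Let $\mathcal C$ be compact and oriented by $F_0$, and let $\mathcal B$ be its set of input matrices. Write

$$\mathfrak g(B)=\{Z\in\mathbb R^{n\times n}:\ \operatorname{range}Z\subseteq\operatorname{range}B,\ \operatorname{tr}Z=0\}.$$

Let $\mathfrak l$ be the set of continuous maps $Z:\mathcal B\to\mathbb R^{n\times n}$ such that $e^{sZ}$ is a direct pulse for every $s\in\mathbb R$. The product formulas

$$(e^{Y/k}e^{Z/k})^k\to e^{Y+Z},\qquad (e^{Y/k}e^{Z/k}e^{-Y/k}e^{-Z/k})^{k^2}\to e^{[Y,Z]}$$

hold uniformly on $\mathcal B$. Thus $\mathfrak l$ is a Lie algebra, closed under uniform limits. It contains $B\mapsto BF$ for every constant $F$.

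**Lemma B.1.** Every continuous $Z$ with $Z(B)\in\mathfrak g(B)$ for all $B\in\mathcal B$ belongs to $\mathfrak l$.

*Proof.* **Step 1: polynomial multipliers.** For $p\in\mathbb R^m$ and $y\in\mathbb R^n$, put $V=Bpy^\top$ and $\nu=y^\top Bp$. Then $V^2=\nu V$, and direct expansion gives $\operatorname{ad}_V^3=\nu^2\operatorname{ad}_V$, where $\operatorname{ad}_VZ=[V,Z]$.

Take $d$ such pairs $(p_i,y_i)$ and a constant $F$, and set

$$Y=\operatorname{ad}_{V_d}\cdots\operatorname{ad}_{V_1}(BF).$$

Replacing each $\operatorname{ad}_{V_i}$ by an odd power multiplies $Y$ by a monomial in $\nu_1^2,\dots,\nu_d^2$. Hence $\varphi Y\in\mathfrak l$ for every polynomial $\varphi$ in these squares.

**Step 2: continuous multipliers.** Let $d$ be the dimension of the span of all quadratic forms $B\mapsto(y^\top Bp)^2$ on $\mathbb R^{n\times m}$. Call a $d$-tuple of pairs *generic* if its squares form a basis of this span. Genericity is the nonvanishing of a nonzero polynomial, so generic tuples are dense.

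Suppose the squares of a generic tuple agree at $B$ and $B'$. Then

$$\big(y^\top(B-B')p\big)\big(y^\top(B+B')p\big)=0\qquad\text{for all }p,y .$$

One of the two polynomial factors vanishes identically, so $B'=\pm B$. Orientation excludes $B'=-B$ within $\mathcal B$. The squares therefore separate the points of $\mathcal B$. By the Stone–Weierstrass theorem, $\varphi Y\in\mathfrak l$ for every continuous $\varphi:\mathcal B\to\mathbb R$, whenever $Y$ comes from a generic tuple.

**Step 3: values at one point.** Fix $B_0\in\mathcal B$, and let $\mathfrak h=\{B_0F:F\in\mathbb R^{m\times n}\}$. By density and multilinearity, the values $Y(B_0)$ from generic tuples span the space generated by all $d$-fold brackets $[\mathfrak h,[\cdots,[\mathfrak h,\mathfrak h]]]$. We claim that this space contains $\mathfrak g(B_0)$.

Choose a basis whose first $k$ vectors span the range of $B_0$, and let $e_{ia}$ denote matrix units. Then $\mathfrak h$ is spanned by the $e_{ia}$ with $i\le k$. Its subspace $\mathfrak g(B_0)$ is spanned by

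$$e_{ia}=[e_{ii},e_{ia}]\quad(i\le k,\ a\ne i),\qquad e_{ii}-e_{jj}=[e_{ij},e_{ji}]\quad(i,j\le k,\ i\ne j).$$

So $\mathfrak g(B_0)\subseteq[\mathfrak h,\mathfrak g(B_0)]$, and iterating proves the claim.

**Step 4: patching.** For each $B_0$, some linear combination of generic brackets agrees with $Z$ at $B_0$. It is within any prescribed $\xi$ of $Z$ on a neighborhood of $B_0$. A finite partition of unity and Step 2 give an element of $\mathfrak l$ uniformly within $\xi$ of $Z$. Since $\mathfrak l$ is closed, $Z\in\mathfrak l$. ∎

**Corollary B.2.** Let $D(B)\succeq0$ be continuous and symmetric, with trace one and range contained in the range of $B$. Then $\exp(-c\operatorname{tr}(BF_0)D)$ is a direct pulse for every $c>0$.

*Proof.* The map $BF_0-\operatorname{tr}(BF_0)D$ belongs to $\mathfrak l$ by Lemma B.1. So does $BF_0$, and hence so does their difference. ∎

## Appendix C: Proof of the Oracle Inequality

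Throughout this appendix, the implementation is either held, or direct with $\mathcal C$ oriented. Let $b_1,\dots,b_m$ be the columns of $B$.

**Lemma C.1.** For each $i$ and $\xi>0$, there is a word $X_i$ of length at most $\xi$ with the following property. At every $C\in\mathcal C$, there is a symmetric $E_i$ with

$$0\preceq E_i\preceq I,\qquad\|X_i-E_i\|\le\xi,\qquad|E_iA^jb_i|\le\xi\quad(0\le j<n).$$

*Proof.* In the held case, the maps $I+\sigma b_ie_a^\top$ are pulses. By (2), so is $H_c=e^{-cb_ib_i^\top}$, and $|H_cb_i|\le c^{-1/2}$. Apply Lemma A.1 with $\mathcal C'=\mathcal C$, $b=b_i$ and $\Pi=I$.

In the direct case, fix a small $\rho>0$ and put

$$\mathcal C'=\{C\in\mathcal C:|b_i|\ge\rho\},\qquad b=(1-\rho/|b_i|)_+\,b_i,$$

with $b=0$ when $b_i=0$. Then $b$ is continuous, vanishes off $\mathcal C'$, and satisfies $|b-b_i|\le\rho$.

On $\mathcal C'$, let $\Pi=I-b_ib_i^\top/|b_i|^2$. The map $be_a^\top\Pi$, extended by zero, is a continuous function of $B$. It takes values in $\mathfrak g(B)$ and has square zero. By Lemma B.1, $I+\sigma be_a^\top\Pi$ is a pulse.

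Choose a continuous cutoff $\chi=\chi(|b_i|)\in[0,1]$ that equals $0$ for $|b_i|\le\rho/2$ and $1$ for $|b_i|\ge\rho$. Orientation ensures $B\ne0$, so we may define

$$D=\chi\frac{b_ib_i^\top}{|b_i|^2}+(1-\chi)\frac{BB^\top}{\operatorname{tr}(BB^\top)},\qquad H_c=\exp(-c\operatorname{tr}(BF_0)D).$$

Each $H_c$ is a pulse by Corollary B.2. On $\mathcal C'$, we have $H_c\in\mathcal E_1$, and $H_cb\to0$ uniformly because $\operatorname{tr}(BF_0)$ has a positive minimum.

Apply Lemma A.1 on $\mathcal C'$ with tolerance $\eta$, and regard the resulting product as a word $X_i$ on all of $\mathcal C$. If $\mathcal C'$ is empty, take $X_i=I$.

- On $\mathcal C'$, there is $E_i\in\mathcal E_n$ with $\|X_i-E_i\|\le\eta$ and $|E_iA^jb_i|\le\eta+\|A\|^j\rho$.
- Off $\mathcal C'$, every kick is the identity. The factors $H_c$ commute, and their product $E_i$ satisfies $0\preceq E_i\preceq I$. The drifts give $\|X_i-E_i\|\le e^{\|A\|\eta}-1$. Also $|E_iA^jb_i|\le\|A\|^j\rho$.

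Taking $\rho$ and $\eta$ small proves the lemma. ∎

**Lemma C.2.** For every $\zeta>0$, there is a word $Y$ of length at most $\zeta$ such that, on $\mathcal C$,

$$\|Y\|\le1+\zeta,\qquad\|YA^jB\|\le\zeta\quad(0\le j<n).$$

*Proof.* Take $Y=(X_1\cdots X_mX_m\cdots X_1)^N$, with $X_i$ from Lemma C.1. Fix a plant, and put $P=E_m\cdots E_1$ and $G=P^\top P$. Then $0\preceq G\preceq I$ and

$$\|Y-G^N\|\le(1+\xi)^{2mN}-1 .$$

For $y\in\mathbb R^n$, define $y_0=y$ and $y_i=E_iy_{i-1}$. Since $(I-E_i)^2\preceq I-E_i^2$,

$$\sum_{i=1}^m|y_i-y_{i-1}|^2\le|y|^2-|Py|^2=y^\top(I-G)y .$$

For $w=A^jb_i$, it follows that

$$|w^\top y|\le|w^\top y_i|+|w|\,|y-y_i|\le\xi|y|+|w|\sqrt{m\,y^\top(I-G)y}.$$

Take $y=G^Nz$ with $|z|=1$, and use $t^{2N}(1-t)\le1/(2N)$ on $[0,1]$. This gives

$$|G^Nw|\le\xi+|w|\sqrt{m/(2N)} .$$

The vectors $w$ are uniformly bounded on $\mathcal C$, and $Y$ has length at most $2mN\xi$. Choose $N$ large and then $\xi$ small. ∎

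*Proof of Theorem 3.2.* By Cayley–Hamilton, $e^{sA}$ is a linear combination of $I,\dots,A^{n-1}$, with coefficients bounded for $s\in[0,T]$ and $C\in\mathcal C$. Therefore

$$x^v(T)=e^{TA}x_0+\sum_{j<n}A^jBg_j,\qquad\sum_{j<n}|g_j|\le c_0\int_0^T|v|\,dt,$$

where $c_0$ depends only on $\mathcal C$ and $T$. With $Y$ from Lemma C.2,

$$|Ye^{TA}x_0|\le(1+\zeta)|x^v(T)|+\zeta c_0\int_0^T|v|\,dt .$$

Also $|x^v(T)|\le c_1(|x_0|+\int_0^T|v|\,dt)$, with $c_1$ depending only on $\mathcal C$ and $T$. For small $\zeta$, the word $Ye^{TA}$ thus satisfies (1) with $\eta/2$, and its length lies in $[T,T+\eta/2]$. Approximate it by a block to within $\eta/2$ in norm and duration. ∎

## Appendix D: Stabilization and Cost Guarantees

We use three facts.

First, apply Theorem 3.2, with a smaller tolerance, to the inputs generated by constant gains. For any $T,L,\eta>0$, we obtain a block of duration $\tau\in[T,T+\eta]$ satisfying

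$$\|W(C)\|<\min_{\|K\|\le L}\|e^{(A-BK)T}\|+\eta\qquad(C\in\mathcal C).\tag{3}$$

Second, suppose $\mu<\lambda$ on a compact set $\mathcal C$. Each plant has a constant gain satisfying a strict Lyapunov inequality at a rate below $\lambda$, and this inequality persists nearby. A finite subcover gives $L,M$ and $\lambda_1<\lambda$ such that

$$\min_{\|K\|\le L}\|e^{(A-BK)t}\|\le Me^{\lambda_1t}\qquad(C\in\mathcal C,\ t\ge0).\tag{4}$$

Third, let $X_C(t)$ be the transition matrix of a direct schedule $K(t)$, and put $F_t=\int_0^tK(s)\,ds$. Liouville's formula gives

$$\det X_C(t)=\exp\big(t\operatorname{tr}A-\operatorname{tr}(BF_t)\big).\tag{5}$$

*Proof of Theorem 3.3.* If $y^*A=sy^*$ and $y^*B=0$, then $y^*x(t)=e^{st}y^*x_0$ under every input. Hence $\mu<\lambda$ is necessary.

For sufficiency, fix $\lambda_2\in(\lambda_1,\lambda)$. By (3) and (4), choosing $T$ large and then $\eta$ small gives $\|W(C)\|\le e^{\lambda_2\tau}$ on $\mathcal C$. Repeat this block. Within one period, the state and input are bounded by a uniform multiple of the state at the start of the period. This proves parts 1 and 2.

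For part 3, suppose $\|X_C(t)\|\le Me^{\lambda't}$ with $\lambda'<\lambda$. By (5),

$$\operatorname{tr}(BF_t)\ge n(\lambda-\lambda')t-n\log M\qquad(C\in\mathcal C).$$

Thus $F_t$ orients $\mathcal C$ for large $t$. ∎

*Proof of Corollary 3.4.* The ball consists of stabilizable plants exactly when $\widehat q<r(\widehat C)$, which proves the held case.

Choose unit vectors $y,p$ with $y^\top\widehat Bp=\|\widehat B\|$. On $\mathcal U$, we have $\operatorname{tr}(Bpy^\top)\ge\|\widehat B\|-\widehat q$. So the ball is oriented if $\widehat q<\|\widehat B\|$. If $\widehat A$ is not Hurwitz, then $[\widehat A,0]$ is unstabilizable, and hence $r(\widehat C)\le\|\widehat B\|$. In both cases, Theorem 3.3(2) applies whenever $\widehat q<r(\widehat C)$. ∎

*Proof of Theorem 3.5.* **Parts 1 and 2.** In the held case, let $\mathcal C_j=\{C:\|C\|\le j\}$. In the direct case, intersect this set with $\{\operatorname{tr}(BF_0)\ge1/j\}$. Choose a block $W_j$, of duration $\tau_j\in[j,j+1]$, satisfying (3) on $\mathcal C_j$ with $T=L=j$ and $\eta=e^{-j^2}$.

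Let $M_j\ge1$ bound the gains of this block and its transition matrices at all intermediate times, for every $\|C\|\le j$. Stage $j$ of the schedule repeats the block

$$N_j=\big\lceil j(\log M_{j+1}+\tau_{j+1})\big\rceil$$

times. If $t$ lies in stage $j\ge2$, then $t\ge N_{j-1}$, so

$$\log M_j+\tau_j\le t/(j-1).\tag{6}$$

Fix a compact set $\mathcal C$ as in the statement, take $\lambda_1$ from (4), and choose $\lambda_2\in(\lambda_1,\lambda)$. For all large $j$, we have $\mathcal C\subseteq\mathcal C_j$ and

$$\|W_j(C)\|\le Me^{\lambda_1j}+e^{-j^2}\le e^{\lambda_2\tau_j}\qquad(C\in\mathcal C).$$

The finitely many earlier stages contribute a bounded factor. Hence, for $t$ in a late stage $j$,

$$|x(t)|+|u(t)|\le M'M_j^2\,e^{|\lambda_2|\tau_j}\,e^{\lambda_2t}|x_0|,$$

with $M'$ independent of $j$, $t$ and $C$. By (6), $M_j^2e^{|\lambda_2|\tau_j}=e^{o(t)}$. The exponent is therefore below $\lambda$.

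**Part 3.** Draw $F_0$ with independent standard Gaussian entries, and use the schedule of part 2.

This schedule can be chosen measurably. Inequality (3) is strict and both sides are continuous, so blocks with rational gains and times suffice. At stage $j$, select the first valid rational block in a fixed enumeration. For a given block, the plants with $\|C\|\le j$ at which (3) fails form a compact set. The block satisfies (3) on $\mathcal C_j$ exactly when $\operatorname{tr}(BF_0)<1/j$ on that set, which is an open condition on $F_0$.

If $B\ne0$, then $\mathbb P(\operatorname{tr}(BF_0)>0)=1/2$, and part 2 applies on this event. If $B=0$, stabilizability means that $A$ is Hurwitz. The state then decays exponentially, and so does the input, because the gains are $e^{o(t)}$ by (6).

For the converse, (5) gives

$$\det X_{[A,B]}(t)\,\det X_{[A,-B]}(t)=e^{2t\operatorname{tr}A}\ge1 .$$

No realization of the schedule stabilizes both plants, so their success probabilities sum to at most one.

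**Part 4.** The lower bound follows from part 2. For the upper bound, condition on the schedule. If it stabilizes $C$, then $\mu(C)<0$, and (5) forces $\operatorname{tr}(BF_t)>0$ for all large integers $t$. Fatou's lemma gives

$$\mathbb P(C\text{ is stabilized})\le\liminf_{t\to\infty}\mathbb P\big(\mu(C)<0,\ \operatorname{tr}(BF_t)>0\big),$$

which is at most the stated supremum. ∎

*Proof of Corollary 3.6.* For part 1, Theorem 3.5 shows that the universal schedule, started at $x$, costs at most $c|x|^2$ uniformly on $\mathcal U$. Switching to it at time $T$ gives total cost at most

$$J(K,C)+cn\|e^{(A-BK)T}\|^2 .$$

The second term tends to zero uniformly on the compact set $\mathcal U$. A finite initial stage does not affect stabilization of any other plant.

For part 2, the ball is oriented and consists of stabilizable plants. By (3) and (4), there is a direct block with $\|W\|\le1/2$ on $\mathcal U$. Let its cost from $x$ be at most $c|x|^2$. Form one period by applying $K^*(C)$ for time $T$, followed by enough copies of the block that the whole period has transition norm at most $1/2$ on $\mathcal U$.

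Put $\rho_T=\|e^{(A-BK^*(C))T}\|$, and let $P^*$ be the Riccati solution at $C$. At this plant, a period started at $x$ costs at most $x^\top P^*x+\frac43c\rho_T^2|x|^2$, and ends at a state of norm at most $\rho_T|x|$. Since $\rho_T\to0$, the limit superior of the total expected cost as $T\to\infty$ is at most $\operatorname{tr}P^*=J(K^*(C),C)$. LQR optimality gives the reverse inequality. ∎

## Appendix E: Separation from Time-Invariant Control

*Proof of Theorem 5.1.* **Periodic schedules.** Suppose $\widehat C+\Delta$ has an uncontrollable eigenvalue $2+z$, with unit left eigenvector $y=(y_1,\dots,y_n)$. Put $y_0=y_{n+1}=0$, and define $\beta_i=zy_i-y_{i+1}$ for $0\le i\le n$. The eigenvector equations give $|\beta|=|y\Delta|\le\|\Delta\|$.

If $|z|\le1$, then $|y_{i+1}|\le|y_i|+|\beta_i|$, and so $|y_i|\le\sqrt i\,|\beta|$. If $|z|\ge1$, the backward recursion gives $|y_i|\le\sqrt{n+1-i}\,|\beta|$. In both cases, $1=|y|\le n|\beta|$. Thus $r(\widehat C)\ge1/n$. Since $\widehat A$ is not Hurwitz, Corollary 3.4 gives both periodic schedules.

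**LTI controllers.** Consider the plants

$$C_a=[\widehat A+ae_ne_1^\top,\ e_1],\qquad a\in\mathbb R,$$

which lie at distance $|a|$ from $\widehat C$. We show that a fixed LTI controller stabilizes a set of values of $a$ with Lebesgue measure at most $4^{3-n}$. This set is open, so it suffices to bound the measure $|\Sigma|$ of a nonempty compact subset $\Sigma$.

Fix $a_0\in\Sigma$. In the closed loop at $a_0$, let $X_i(s)$ be the transfer function to $x_i$ from a disturbance added to the $n$th state equation. Each $X_i$ is analytic for $\operatorname{Re}s\ge0$. The unactuated state equations give

$$(s-2)X_i=X_{i-1}\quad(2\le i<n),\qquad(s-2)X_n=X_{n-1}+a_0X_1+1 .$$

Thus $X_1=(s-2)^{n-2}X_{n-1}$. Evaluating the last equation at $s=2$ gives $X_{n-1}(2)=-1$.

Changing $a_0$ to $a$ multiplies the closed-loop characteristic polynomial by $1-(a-a_0)X_1(s)$. For $a\in\Sigma$, this factor has no zero in the right half-plane. Therefore

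$$g(s)=\int_\Sigma\frac{X_1(s)}{1-(a-a_0)X_1(s)}\,da$$

is analytic there.

If $X_1(s)$ is real, so is $g(s)$. Otherwise, write $a_0+1/X_1(s)=\sigma+\mathrm i\omega$ with $\omega\ne0$. Then

$$|\operatorname{Im}g(s)|=\int_\Sigma\frac{|\omega|}{(\sigma-a)^2+\omega^2}\,da<\pi .$$

Hence $\tanh(g/4)$ maps the right half-plane into the unit disc. Near $s=2$,

$$\tanh(g(s)/4)=-\frac{|\Sigma|}{4}(s-2)^{n-2}+O\big((s-2)^{n-1}\big).$$

The Schwarz lemma gives

$$|\tanh(g(s)/4)|\le\Big|\frac{s-2}{s+2}\Big|^{n-2}.$$

Letting $s\to2$ yields $|\Sigma|\le4^{3-n}$.

Finally, draw $a$ uniformly from $[-\widehat q,\widehat q]$, independently of a random LTI controller. By Fubini's theorem, the probability of stabilization is at most $4^{3-n}/(2\widehat q)$. The same bound therefore holds for at least one fixed $a$. ∎
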